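# STRONG CONSISTENCY OF MONOTONE LEAST SQUARES UNDER SPARSE SAMPLING, WITH SHARP EXPONENTS FOR REGRESSORS OF BOUNDED CONDITIONAL DENSITY

Claude

*Autonomous unpublished manuscript*

Consider monotone regression on $[0,1]^d$ with martingale difference errors that are conditionally dominated by a variable with finite $p$th moment. Suppose that the regressors are predictable, have uniformly bounded conditional densities, and visit each interval at least of the order of $T^\gamma$ times up to time $T$. We show that these conditions guarantee strong consistency of least squares if and only if $\gamma>1-1/d$ and $p\ge (d+\gamma)/((d+1)\gamma)$. We also give a sufficient condition that requires no densities.

## 1. Introduction.

An experimenter who chooses inputs in the light of earlier outputs seldom spreads them evenly. Most observations are taken in the region of current interest, and the rest of the domain is visited less and less often. We ask how rare these visits may be if a monotone response is still to be recovered by least squares.

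The model is
$$y_t=\theta_0(x_t)+\varepsilon_t,\qquad t=1,2,\dots. \tag{1.1}$$
The $x_t$ lie in an interval $\mathscr X\subset\mathbb R^d$ with nonempty interior, and $\theta_0$ is measurable and increasing in the coordinatewise order. A least-squares estimator $\hat\theta_T$ is any increasing function minimizing $\sum_{t\le T}(y_t-\theta(x_t))^2$. We say that *strong consistency holds* if, with probability one, every such sequence converges to $\theta_0$ at all interior continuity points of $\theta_0$.

For independent errors, strong consistency was studied by Hanson, Pledger and Wright [9], Wright [15, 16] and Smythe [14]. Christopeit and Tosstorff [4] admitted predictable regressors and martingale difference errors with bounded conditional moments of some order greater than 2. These results require every interval to receive a positive fraction of the observations. In the linear model, Lai and Wei [11] showed that far less is needed.

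We remove the requirement of positive frequencies and weaken the moment condition. Theorem 1 gives a general criterion that can be checked along the realized regressor sequence. It contains the main theorem of [4], with first moments only, once two tightness conditions are added to the hypotheses of that theorem. The theorem is false without them, as Section 4 shows.

Our main result, Theorems 2 and 3, concerns regressors in $[0,1]^d$ that do not cluster, for example those with bounded conditional densities. Suppose each interval receives at least of the order of $T^\gamma$ observations and the errors have $p$ moments in the sense of (B.2) below. Then strong consistency holds for all such models if and only if
$$\gamma>1-\frac1d\qquad\text{and}\qquad p\ge p_d(\gamma):=\frac{d+\gamma}{(d+1)\gamma}. \tag{1.2}$$
With i.i.d. errors of finite variance, the condition is $\gamma\ge1/3$ on the line and $\gamma>1-1/d$ for $d\ge2$.

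For $\gamma<1$ we have $p_d(\gamma)<1/\gamma$. A single error may therefore be much larger than $T^\gamma$, and the result cannot come from a uniform strong law with norming $T^\gamma$. Instead we use the fact that a large error is harmless when enough earlier observations lie above it. To count the remaining observations we treat time as an additional ordered coordinate. This is the origin of the factor $d+1$.

Section 2 contains the assumptions, the theorems and some martingale estimates. Section 3 proves consistency, derives corollaries and compares them with earlier work. Section 4 contains the counterexamples.

## 2. Assumptions, theorems and preliminary results.

Write $N_T(A)=\#\{t\le T:x_t\in A\}$. A set $U\subset\mathscr X$ is an *upper set* if $1_U$ is increasing. Its complement is a *lower set*. An integer is called *dyadic* if it is one of $1,2,4,\dots$. The symbol $|\cdot|$ denotes volume or cardinality when applied to a set.

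Let $p\ge1$ and $0<\gamma\le1$. We shall draw on the following assumptions.

**(B.1)** For some filtration $(\mathscr F_t)$, $x_t$ is $\mathscr F_{t-1}$-measurable, $\varepsilon_t$ is $\mathscr F_t$-measurable, and $E(\varepsilon_t\mid\mathscr F_{t-1})=0$.

**(B.2)** There are a variable $\zeta\ge1$ with $E\zeta^p<\infty$ and an a.s. finite variable $K$ such that, with $S(s)=P(\zeta>s)$,
$$P(|\varepsilon_t|>s\mid\mathscr F_{t-1})\le K\,S(s)\quad\text{a.s., for all }t\text{ and }s>0.$$

**(B.3)** For every nondegenerate interval $J\subset\mathscr X$, $\liminf_T T^{-\gamma}N_T(J)>0$ a.s.

**(B.4)** $\mathscr X=[0,1]^d$, and there is an a.s. finite variable $K'$ such that
$$\#\{t\in I:x_t\in Q\}\le K'(|I|\,|Q|+\log T)$$
for all $T\ge2$, all blocks $I\subset\{1,\dots,T\}$ of consecutive integers and all closed dyadic cubes $Q$.

REMARK 1. (B.2) holds if the $\varepsilon_t$ are identically distributed with finite $p$th moment and $\varepsilon_t$ is independent of $\mathscr F_{t-1}$. It also holds if $\sup_tE(|\varepsilon_t|^{p'}\mid\mathscr F_{t-1})<\infty$ a.s. for some $p'>p$. Thus the assumptions of [4] imply (B.1), (B.2) with some $p>2$, and (B.3) with $\gamma=1$.

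REMARK 2. We say that the regressors have *bounded conditional densities* if the law of $x_t$ given $x_1,\dots,x_{t-1}$ has a Lebesgue density bounded by a constant $\Lambda$ not depending on $t$. On $[0,1]^d$ this implies (B.4).

Indeed, $E\exp(\#\{t\in I:x_t\in Q\})\le\exp(2\Lambda|I||Q|)$, so the count exceeds $2\Lambda|I||Q|+6\log T$ with probability at most $T^{-6}$. There are at most $2T^3$ pairs $(I,Q)$ with $|Q|\ge1/T$, and the Borel–Cantelli lemma applies. Every smaller cube lies in a dyadic cube of volume between $1/T$ and $2^d/T$.

The first theorem does not use (B.4). A *bracket system* is a sequence of nonrandom families $\mathscr B_0,\mathscr B_1,\dots$ with the following properties. The family $\mathscr B_k$ consists of at most $e^k$ pairs $(A,B)$ of Borel sets with $A\subset B$. For each $k$, every upper set $U$ satisfies $A\subset U\subset B$ for some $(A,B)\in\mathscr B_k$. In particular $\mathscr B_0=\{(\varnothing,\mathscr X)\}$. Put
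$$D_T(k)=\max_{(A,B)\in\mathscr B_k}N_T(B\setminus A),\qquad b_T(\lambda)=\min_{k\ge0}\{k+\lambda D_T(k)\},$$
$$R_T=\int_0^{T^{1/p}}b_T(S(s))\,ds .$$
The function $b_T(\lambda)$ increases in both arguments. Moreover, $b_T(\lambda)\le\lambda T$, $b_T(c\lambda)\le c\,b_T(\lambda)$ for $c\ge1$, and $b_T(1)\le R_T$.

**THEOREM 1.** *Assume* (B.1), (B.2), *and* (B.3) *with $\gamma=1/p$. Suppose that, for some bracket system, $R_T/N_T(J)\to0$ a.s. for every nondegenerate interval $J\subset\mathscr X$. Then strong consistency holds.*

**THEOREM 2.** *Assume* (B.1)–(B.4) *with $1-1/d<\gamma\le1$ and $p\ge p_d(\gamma)$. Then strong consistency holds.*

**THEOREM 3.** *Let $\mathscr X=[0,1]^d$, $\theta_0=0$ and $0<\gamma<1$. Let the $\varepsilon_t$ be i.i.d., nondegenerate and of mean zero. Suppose that either*

(i) $\gamma\le1-1/d$, *or*

(ii) $\limsup_{s\to\infty}s^{p_d(\gamma)}P(|\varepsilon_1|>s)>0$.

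*Then there are independent regressors, independent of the errors, with uniformly bounded densities and satisfying* (B.3), *such that with positive probability no sequence of least-squares estimators tends to $0$ at $x^*=(\frac12,\dots,\frac12)$.*

If $1\le p<p_d(\gamma)$, symmetric Pareto errors of index $p_d(\gamma)$ satisfy both (B.2) and (ii). Hence Theorems 2 and 3 show that (1.2) is exact, including its boundary. This is a statement about the class of models: a particular design may give consistency outside this range.

We begin with a familiar property of the estimator.

**LEMMA 1.** *Let $V=\{\hat\theta_T\le c\}$. For every lower set $L$ and upper set $U$,*
$$\sum_{t\le T,\ x_t\in L\setminus V}(y_t-c)\ge0,\qquad \sum_{t\le T,\ x_t\in U\cap V}(y_t-c)\le0 .$$

PROOF. Lowering the fitted values in $L\setminus V$ by a small common amount preserves their order. The residuals there must therefore have a nonnegative sum, and the fitted values there exceed $c$. For the second inequality, raise the fitted values in $U\cap V$. □

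Fix $z\in\mathscr X$ and $0<\delta\le1$. From now on $\sum_A^n$ denotes summation over those $t\le n$ for which $x_t\in A$ and $x_t\le z$. Define
$$Z_n=\sup_U\ \sum\nolimits_U^n(\varepsilon_t-3\delta),$$
where $U$ runs over the upper sets.

**PROPOSITION 1.** *To prove Theorem 1 or 2, it suffices to show under its hypotheses that $Z_n=o(N_n(J))$ a.s. for each $z$, $\delta$ and nondegenerate $J$.*

PROOF. Outside one null set, the relation holds for all rational $z$, $\delta$ and $J$. Let $x$ be an interior continuity point. Choose a rational $z$, larger than $x$ in every coordinate, with $\theta_0(z)\le\theta_0(x)+\delta$. Choose a rational nondegenerate interval $J\subset[x,z]$, and put $c=\theta_0(x)+5\delta$.

If $\hat\theta_n(x)>c$, then $U=\{\hat\theta_n>c\}$ contains $J$. Lemma 1 with $L=\{x':x'\le z\}$ gives
$$0\le\sum\nolimits_U^n(y_t-c)\le\sum\nolimits_U^n(\varepsilon_t-4\delta)\le Z_n-\delta N_n(J).$$
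This is impossible for large $n$. Thus $\limsup_n\hat\theta_n(x)\le\theta_0(x)$.

For the opposite inequality, reflect the domain and change the signs of the outputs. All hypotheses are preserved if brackets are replaced by the reflections of their complements. □

In estimating $Z_n$ we may take $K\ge1$ to be nonrandom. To see this, fix an integer $K$ and replace $\varepsilon_t$ by $0$ on the $\mathscr F_{t-1}$-event where the bound in (B.2) fails for some dyadic $s$. Only dyadic $s$ will be needed. For almost every outcome, nothing is changed when $K$ is large enough.

The letter $m$ always denotes a dyadic integer, called a *level*. Put
$$\xi_t^m=1_{[|\varepsilon_t|>m]},\qquad q_m=KS(m),\qquad \sigma_m=m^pq_m .$$
Then $E(\xi^m_t\mid\mathscr F_{t-1})\le q_m$ and $\sum_m\sigma_m<\infty$. Also $\sum_tP(|\varepsilon_t|>t^{1/p})<\infty$, so that a.s.
$$\max_{t\le n}|\varepsilon_t|\le n^{1/p}\quad\text{for all large }n. \tag{2.1}$$

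Let $m_0$ be a level with $6\sum_{m\ge m_0}mq_m\le\delta$, and put
$$\eta_t=\varepsilon_t1_{[|\varepsilon_t|\le m_0]}-E(\varepsilon_t1_{[|\varepsilon_t|\le m_0]}\mid\mathscr F_{t-1}).$$
Since $|\varepsilon_t|1_{[|\varepsilon_t|>m_0]}\le2\sum_{m\ge m_0}m\xi_t^m$, assumption (B.1) yields $\varepsilon_t\le\eta_t+2\sum_{m\ge m_0}m(\xi_t^m+q_m)$. Therefore
$$\varepsilon_t-3\delta\le(\eta_t-\delta)+2\sum_{m\ge m_0}m(\xi_t^m-2q_m)-\delta. \tag{2.2}$$

We use the maximal inequality for nonnegative supermartingales in the following form. Attach to each $k$ and each bracket in $\mathscr B_k$ a process $X_n$ such that $X_0=0$ and $e^{X_n}$ is a supermartingale. Then, for $v>0$,
$$P(X_n>2k+v\text{ for some }n,\ k\text{ and bracket})\le\sum_{k\ge0}e^ke^{-2k-v}\le2e^{-v}. \tag{2.3}$$

**LEMMA 2.** *With probability at least $1-2e^{-v}$, for all $n$ and all upper sets $U$,*
$$\sum\nolimits_U^n(\eta_t-\delta)\le\frac{2m_0^2}{\delta}\,\big(b_n(1)+v\big).$$

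PROOF. Put $\lambda=2\delta/m_0^2$. Hoeffding's lemma gives $E(e^{\lambda\eta_t}\mid\mathscr F_{t-1})\le e^{\lambda^2m_0^2/2}=e^{\lambda\delta}$. Apply (2.3) to $X_n=\lambda\sum_A^n(\eta_t-\delta)$. If $A\subset U\subset B$, the observations in $U\setminus A$ contribute at most $2m_0D_n(k)$ to the sum. Now minimize over $k$. □

**LEMMA 3.** *Fix $m$. Let $e_t\in\{0,1\}$ be $\mathscr F_{t-1}$-measurable, with $\sum_te_t\le\nu$ for a constant $\nu$. There is a variable $W\ge0$ such that, for all $n$, $k$ and upper sets $U$,*
$$\sum\nolimits_U^ne_t(\xi^m_t-2q_m)\le2k+2q_m\max_{(A,B)\in\mathscr B_k}\sum\nolimits_{B\setminus A}^ne_t+W .$$
*Moreover, $EW^r\le C_r\,\nu q_m$ for every $r\ge1$, where $C_r$ depends only on $r$.*

PROOF. Put $X_n=\sum_B^ne_t(\xi_t^m-2q_m)$, and let $W$ be the supremum of $X_n-2k$ over $n\ge0$, $k\ge0$ and $(A,B)\in\mathscr B_k$. The first assertion is then immediate.

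Since $1+(e-1)q_m\le e^{2q_m}$, each $e^{X_n}$ is a supermartingale. Let $\tau$ be the first $t$ with $e_t\xi_t^m=1$. Then $P(\tau<\infty)\le\nu q_m$, and $W=0$ if $\tau=\infty$. We also have $X_n\le1$ for $n\le\tau$. Applying (2.3) conditionally to the increments after $\tau$ gives
$$P(W>1+v\mid\mathscr F_\tau)\le2e^{-v}\quad\text{on }[\tau<\infty].$$
Integration gives the moment bound. □

**LEMMA 4.** *For dyadic $T$ and levels $m\le T^\gamma$, put $u=T^\gamma/m$. Suppose that $W_{T,m}\ge0$ and that, for a fixed $\alpha>0$ and every $r\ge1$, $EW_{T,m}^r\le C_r\sigma_mu^\alpha$. Then $\sum_{m\le T^\gamma}mW_{T,m}=o(T^\gamma)$ a.s.*

PROOF. We have $\sum_mW_{T,m}/u\le4\max_mW_{T,m}u^{-1/2}$. For $r=2\alpha+2$, the $r$th moment of this maximum is at most $C_r\sum_{m\le T^\gamma}\sigma_m/u$. Summing over dyadic $T$ gives at most $C_r(1-2^{-\gamma})^{-1}\sum_m\sigma_m<\infty$. □

## 3. Proofs of strong consistency.

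PROOF OF THEOREM 1. Keep $m_0$ fixed. Almost surely, the conclusion of Lemma 2 holds for some finite $v$. For dyadic $T$, apply Lemma 3 with $e_t=1_{[t\le T]}$, and call the resulting variable $W_{T,m}$. By (2.1) and (2.2), for large $T$ and $T/2<n\le T$,
$$Z_n\le\frac{2m_0^2}{\delta}(b_n(1)+v)+4\sum_{m\le n^{1/p}}m\,b_n(q_m)+2\sum_{m\le T^{1/p}}mW_{T,m}.$$

Since $m\,b_n(q_m)\le2K\int_{m/2}^mb_n(S(s))\,ds$, the first two terms are $O(1+R_n)$. Since $Tq_m=\sigma_m(T^{1/p}/m)^p$, Lemma 4 shows that the third is $o(n^{1/p})$. Hence $Z_n=o(N_n(J))$, and Proposition 1 applies. □

**COROLLARY 1.** *Assume* (B.1)–(B.3) *with $p=\gamma=1$. If $b_T(1)=o(T)$ a.s. for some bracket system, then strong consistency holds.*

PROOF. We have $b_T(S(s))/T\le\min\{S(s),b_T(1)/T\}$, so $R_T/T\to0$ by dominated convergence. □

On $[0,1]^d$ we use the usual grid brackets. For dyadic $g$, partition the domain into $g^d$ congruent cubes. For an upper set $U$, let $A$ be the union of the cubes contained in $U$, and $B$ the union of those meeting $U$.

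**LEMMA 5.** *The set $B\setminus A$ consists of at most $dg^{d-1}$ cubes. At most $e^{k_g}$ pairs $(A,B)$ occur, where $k_g=3g^{d-1}$ for $d\ge2$ and $k_g=2+2\log_2g$ for $d=1$.*

PROOF. The grid has at most $dg^{d-1}$ diagonals in the direction $\mathbf 1=(1,\dots,1)$. If a cube meets $U$, all higher cubes of its diagonal lie in $U$. So each diagonal contributes at most one cube to $B\setminus A$.

Both $A$ and $B$ correspond to upper sets of $\{1,\dots,g\}^d$. For $d=1$ there are $g+1$ of these. For $d\ge2$, such a set is determined by $g^{d-2}$ planar sections, each of which can be chosen in $\binom{2g}{g}\le4^g$ ways. □

Let $\mathscr B_k$ be the family belonging to $g$ when $k_g\le k<k_{2g}$, and let $\mathscr B_k=\mathscr B_0$ when $k<k_1$. Taking $g$ of the order of $T^{1/d}$, we see that under (B.4)
$$b_T(1)=O(T^{1-1/d}\log T)\quad\text{a.s.} \tag{3.1}$$
By Corollary 1, this proves Theorem 2 for $\gamma=1$.

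Now assume the hypotheses of Theorem 2 with $\gamma<1$. We may take $p=p_d(\gamma)>1$. It suffices to argue on the event $\Omega'$ on which (B.4) holds with a given integer $K'$. Put
$$\rho=\frac{1-1/d}{\gamma}<1,\qquad a=p-\frac1{d+1}=\frac d{(d+1)\gamma},$$
and choose $\beta,\kappa>0$ such that
$$2\beta+1-1/d<\gamma,\qquad \kappa<\min\{\beta(p-1)/2,\ 1-\rho,\ a\}.$$
Below, constants $C$ do not depend on $T$ or $m$.

For large dyadic $T$, let $m_0$ be the smallest level not less than $T^\beta$. For $m_0\le m\le T$, put
$$u=T^\gamma/m,\qquad M=C_1\,m\max(u,1/u)^\kappa .$$
Here $C_1\ge K'(2^{d+1}+1)$ is a constant so large that $\sum_m2m/M\le\delta$ for every $T$. By (2.1) and (2.2), a.s. for large $T$ and all $t\le T$,
$$\varepsilon_t-3\delta\le(\eta_t-\delta)+2\sum_{m_0\le m\le T}m\Big(\xi_t^m-2q_m-\frac1M\Big). \tag{3.2}$$

For each pair $(T,m)$ we divide space and time into cells. Let $g$, and then $\ell$, be the largest dyadic integers with
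$$g^d\le\max(1,u)^{1/\gamma},\qquad \ell^{d+1}\le Tg^{-d}/m .$$
Such an $\ell$ exists, because $Tg^{-d}\ge m^{1/\gamma}\ge m$ if $u\ge1$, while $g=1$ and $T\ge m$ if $u<1$.

Divide each of the $g^d$ grid cubes into $\ell^d$ subcubes, indexed by $i\in\{1,\dots,\ell\}^d$. Divide $\{1,\dots,T\}$ into $\ell$ consecutive blocks of equal length, indexed by $j$. A *cell* is the product of a subcube and a block. Its size $|I||Q|$ is at most $2^{d+1}m$, and $\log T\le m$ for large $T$. Hence, on $\Omega'$,
$$\text{each cell contains at most }M\text{ of the pairs }(x_t,t). \tag{3.3}$$

Within one grid cube, a *chain* is a maximal family of cells of the form $(i-s\mathbf 1,\ j+s)$, $s\in\mathbb Z$. As time advances along a chain, the subcubes descend in every coordinate. Each grid cube has at most $(d+1)\ell^d$ chains, so there are at most $(d+1)T$ chains altogether.

In each chain, rank the observations with $x_t\le z$ in order of time. Fix an integer $i_0\ge\max\{1,\,8/(\beta(p-1))\}$. Call an observation *exposed*, and put $e_t=1$, if it has rank at most $2i_0M$. Put $e_t=0$ for all other $t$. Since $e_t$ is determined by $x_1,\dots,x_t$, it is $\mathscr F_{t-1}$-measurable.

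**LEMMA 6.** *Almost surely on $\Omega'$, for all large dyadic $T$, all levels $m_0\le m\le T$, all $n\le T$ and all upper sets $U$,*
$$\sum\nolimits_U^n(\xi_t^m-1/M)\le\sum\nolimits_U^ne_t\xi_t^m .$$

PROOF. Call $t$ an *exceedance* if $\xi_t^m=1$. The chain and rank of an observation are known before its error. Hence $i$ prescribed ranks of a chain are all occupied by exceedances with probability at most $q_m^i$. Also
$$Mq_m\le Cm^{1-p}T^\kappa\le CT^{-\beta(p-1)/2}.$$

Let $2i_0M<j\le T$ and $i=\lfloor j/(2M)\rfloor+1$, so that $i>i_0$. For large $T$, the probability of more than $j/(2M)$ exceedances among the first $j$ ranks of a given chain is at most
$$\binom ji q_m^i\le(2eMq_m)^i\le CT^{-4}.$$
There are $O(T^3)$ choices of level, chain and $j$. By the Borel–Cantelli lemma, a.s. none of these events occurs for large dyadic $T$.

We now prove the inequality chain by chain. Let $j$ be the largest rank that appears in the sum. If $j\le2i_0M$, all the terms are exposed and the inequality is clear.

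Suppose $j>2i_0M$. The observation of rank $j$ lies in $U$, and every observation in an earlier cell of the chain lies above it, hence also in $U$. By (3.3), the chain contributes at least $j-M\ge j/2$ terms. At most $j/(2M)$ of them are exceedances. Its contribution to the left-hand side is therefore not positive. □

PROOF OF THEOREM 2. Apply Lemma 2 with $v=\log T$. By (3.1) and the Borel–Cantelli lemma, a.s. along dyadic $T$,
$$\max_{n\le T}\sup_U\sum\nolimits_U^n(\eta_t-\delta)=O(T^{2\beta+1-1/d}\log T)=o(T^\gamma).$$
In view of (3.2) and Lemma 6, it remains to prove
$$\sum_{m_0\le m\le T}mY_{T,m}=o(T^\gamma),\qquad Y_{T,m}=\max_{n\le T}\sup_U\sum\nolimits_U^ne_t(\xi_t^m-2q_m). \tag{3.4}$$

A grid cube contains at most $\mu=2i_0(d+1)M\ell^d$ exposed observations. From the definitions of $\ell$ and $a$,
$$\begin{aligned}q_m\mu&\le C\sigma_m\max(u,1/u)^\kappa\,m^{1-p}\big(Tg^{-d}/m\big)^{d/(d+1)}\\&=C\sigma_m\max(u,1/u)^\kappa\,(ug^{-d\gamma})^a .\end{aligned} \tag{3.5}$$

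*Levels with $u<1$.* Here $g=1$, so an exposed exceedance occurs with probability at most $C\sigma_mu^{a-\kappa}$. For fixed $m$, the sum of these bounds over dyadic $T$ with $T^\gamma<m$ is at most $C\sigma_m$. This is summable over $m$. Thus, a.s. for large $T$, $Y_{T,m}=0$ at all these levels.

*Levels with $u\ge1$.* Here $ug^{-d\gamma}\le2^d$, so (3.5) gives $q_m\mu\le C\sigma_mu^\kappa$. Furthermore,
$$g^d\le u^{1/\gamma},\qquad g^{d-1}\le u^\rho,\qquad k_g\le Cu^{\rho+\kappa}.$$
Apply Lemma 3 with $\nu=g^d\mu$, once with $k=0$ and once with $k=k_g$. By Lemma 5 and the boundedness of $\sigma_m$,
$$Y_{T,m}\le C\min\{\sigma_mu^{\kappa+1/\gamma},\ u^{\rho+\kappa}\}+W_{T,m},\qquad EW_{T,m}^r\le C_r\sigma_mu^{\kappa+1/\gamma}.$$

By Lemma 4, the $W_{T,m}$ contribute $o(T^\gamma)$ to (3.4). For any $u_0>1$, the contribution of the other terms, divided by $T^\gamma$, is at most
$$Cu_0^{\rho+\kappa-1}+Cu_0^{\kappa+1/\gamma}\sum_{m\ge T^\gamma/u_0}\sigma_m .$$
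Letting first $T\to\infty$ and then $u_0\to\infty$ proves (3.4).

We conclude that $\max_{n\le T}Z_n=o(T^\gamma)$ along dyadic $T$, and hence $Z_n=o(n^\gamma)$. Assumption (B.3) and Proposition 1 complete the proof. □

We next recover the setting of [4]. Let $F_T$ be the empirical distribution of the regressors. Let $\Delta$ be a fixed countable set, let $\Delta_j\uparrow\Delta$ be finite sets, and let $F_T^c$ be the restriction of $F_T$ to the complement of $\Delta$. By a *monotone graph* we mean the boundary of an upper set of $\mathbb R^d$.

**COROLLARY 2.** *Assume* (B.1)–(B.3) *with $p=\gamma=1$. Suppose that, almost surely,*

(a) *no weak limit point of $(F_T^c)$ charges a monotone graph;*

(b) *$(F_T)$ is tight in $\mathbb R^d$, and $\lim_j\limsup_TF_T(\Delta\setminus\Delta_j)=0$.*

*Then strong consistency holds.*

PROOF. Partition $\mathscr X$ into the points of $\Delta_j$, the cubes of side $2^{-j}$ in $[-j,j)^d$ with $\Delta_j$ removed, and the remainder. Bracket each upper set by the union of the parts it contains and the union of the parts it meets. This finite family can be used as $\mathscr B_k$ for $k(j)\le k<k(j+1)$, if $k(j)$ increases fast enough. By Corollary 1, it suffices to show that $\inf_j\limsup_TD_T(k(j))/T=0$.

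Suppose the infimum exceeds $3c>0$. By (b), there are a compact cube $Q$, times $T_j\to\infty$ and upper sets $U_j$ of $\mathbb R^d$ with the following property for large $j$. The points of $Q$ whose cube of side $2^{-j}$ meets both $U_j$ and its complement have $F^c_{T_j}$-measure at least $c$.

At these points $|f_j|\le2^{-j}$, where $f_j(x)=\sup\{s:x-s\mathbf 1\in U_j\}$. The $f_j$ are increasing and 1-Lipschitz in the maximum norm, and $f_j(x+s\mathbf 1)=f_j(x)+s$. Along a subsequence, $f_j\to f$ locally uniformly and $F^c_{T_j}\to F^c$ weakly. The portmanteau theorem gives $F^c\{f=0\}\ge c$. But $\{f=0\}$ is the boundary of the upper set $\{f\ge0\}$, contrary to (a). □

Condition (a) is assumption (A.4)(ii) of [4]. Condition (b) is absent there, and we show in Section 4 that neither half of it can simply be omitted.

With enough moments, the critical exponent in Theorem 2 can be reached without any logarithmic loss.

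**COROLLARY 3.** *Let $d\ge2$ and $\mathscr X=[0,1]^d$. Assume bounded conditional densities,* (B.1), *and* (B.2) *with $p>d/(d-1)$. If $N_T(J)/T^{1-1/d}\to\infty$ a.s. for every nondegenerate interval $J$, then strong consistency holds.*

PROOF. Apply (2.3), in the filtration of the regressors, to $X_n=N_n(B\setminus A)-2\Lambda n|B\setminus A|$. Almost surely there is a finite $v$ such that
$$N_T(B\setminus A)\le2\Lambda T|B\setminus A|+2k+v\quad\text{for all }T,\ k\text{ and }(A,B)\in\mathscr B_k. \tag{3.6}$$
For the grid brackets and $\lambda\le1$, this gives $b_T(\lambda)\le C(g^{d-1}+\lambda T/g)$ with a random $C$. Take $g$ of the order of $(\lambda T)^{1/d}$ if $\lambda T\ge1$, and use $b_T(\lambda)\le\lambda T$ otherwise. We obtain $b_T(\lambda)\le C(\lambda T)^{1-1/d}$.

Since $S^{1-1/d}$ is integrable, $R_T=O(T^{1-1/d})$. Since also $1/p<1-1/d$, Theorem 1 applies. □

The moment assumption of [4] suffices here for every $d\ge2$. By Theorem 3(i), divergence of $N_T(J)/T^{1-1/d}$ cannot be weakened to a positive lower limit, even for bounded errors.

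**COROLLARY 4.** *Let $\mathscr X=\mathbb R$. Assume bounded conditional densities, $\max_{t\le T}|x_t|=O(T^c)$ a.s. for some constant $c$, and* (B.1)–(B.3) *with $\gamma>1/p$. Then strong consistency holds.*

PROOF. For $k\ge2$ put $n=\lfloor e^k\rfloor$. Divide $\mathbb R$ into two rays and $n-2$ equal subintervals of $[-\sqrt n,\sqrt n]$. This gives $n$ brackets, for each of which $B\setminus A$ is one of the parts.

Take $k=\lceil c'\log T\rceil$ with $c'$ large. For large $T$ the rays contain no observations, and (3.6) for the bounded parts gives $b_T(1)=O(\log T)$. Hence $R_T=O(T^{1/p}\log T)=o(T^\gamma)$. □

For example, the Gaussian random walk $y_t=y_{t-1}+\varepsilon_t$, with Gaussian $y_0$ and $x_t=y_{t-1}$, satisfies (B.3) for every $\gamma<1/2$ (see [10], Section 3). Corollary 4 thus covers a unit root, for which every bounded interval has limiting frequency zero.

We close this section with a comparison to earlier work. For independent errors and positive frequencies, first moments were already known to suffice [14–16]. Corollaries 1 and 2 give this conclusion for predictable regressors. The risk bounds for least squares in [7], and the related bounds for block estimators in [5], concern independent errors. The size $T^{1-1/d}$ of a large antichain, which underlies Theorem 3(i), also drives the lower bounds in [7]. Baraud [1] bounds the average absolute error on the line, for fixed designs and independent errors with moments of order $p\in[1,2]$.

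Dependent regressors are treated in [6] for a modified estimator. Bertail, Durot and Fernández [2] study least squares on a fixed window for a Harris recurrent chain on the line, with errors that are conditionally independent given the chain. Their consistency theorem needs no growth rate for the number of visits and asserts convergence in probability. Block, Rakhlin and Shetty [3] bound the cumulative prediction error under bounded conditional densities, for bounded function classes and sub-Gaussian errors. We know of no earlier result that determines the trade-off (1.2).

Brackets and diagonal decompositions of grids are classical tools. The negative drift in $Z_n$ is akin to the offset processes of [12], and the tail integral $R_T$ resembles the multiplier inequality of [8]. The step that takes the moment condition below $1/\gamma$ is Lemma 6.

## 4. Counterexamples.

PROOF OF THEOREM 3. Write $\|x\|$ for the sum of the coordinates of $x\in[0,1]^d$, and let $H=\{x:\|x\|\le\frac12\}$. Every point of $H$ lies below $x^*$.

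Let $0<\alpha\le1/8$ be a constant to be chosen. Independently for each $t$, call time $t$ *exploratory* with probability $\alpha t^{\gamma-1}$, and *ordinary* otherwise. At exploratory times $x_t$ is uniform on $[0,1]^d$. The strong law for independent indicators then gives (B.3). At ordinary times $x_t$ will lie in $H$. All these choices are independent of the errors.

Suppose that, for some $c>0$ and some upper set $U$,
$$\sum_{t\le n\text{ ordinary},\ x_t\in U}(\varepsilon_t-c)>\sum_{t\le n\text{ exploratory}}(|\varepsilon_t|+c). \tag{4.1}$$
Then $\hat\theta_n(x^*)>c$. Otherwise $V=\{\hat\theta_n\le c\}$ would contain $H$, and (4.1) would contradict Lemma 1. It therefore suffices to show that, for a fixed $c$, (4.1) holds infinitely often with positive probability. The right-hand side of (4.1) has expectation at most $\alpha n^\gamma(E|\varepsilon_1|+c)/\gamma$.

*Case* (i). Here $d\ge2$, and it is enough to treat $\gamma=1-1/d$. Let the ordinary points be uniform on $H$, and choose $c>0$ with $P(\varepsilon_1>2c)>0$.

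For large $n$ put $h=n^{-1/d}$. Consider the points $w\ge0$ with $\|w\|=\frac12-h$ whose first $d-1$ coordinates are multiples of $2h$. Their number is of order $n^\gamma$. The simplices $H_w=\{x\in H:x\ge w\}$ are disjoint, and each has relative volume $2^d/n$ in $H$.

Call $w$ *good* if $H_w$ contains exactly one ordinary observation up to time $n$ and the error of this observation exceeds $2c$. The probability of this is at least
$$2^{d-1}(1-2^d/n)^nP(\varepsilon_1>2c)\ge c_1>0,$$
where $c_1$ does not depend on $\alpha$ or $n$. With probability at least $c_1/2$, the proportion of good $w$ is therefore at least $c_1/2$.

On this event, let $U$ be the union of the sets $\{x\ge w\}$ over good $w$. The left-hand side of (4.1) is then at least $c_2n^\gamma$, with $c_2>0$ independent of $\alpha$. For small $\alpha$, Markov's inequality shows that (4.1) has probability at least $c_1/4$ for every large $n$. It thus holds infinitely often with probability at least $c_1/4$.

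*Case* (ii). Write $p=p_d(\gamma)$. By reflection, we may assume that (ii) holds for the right tail of $\varepsilon_1$. Choose integers $T_j\ge2T_{j-1}$ such that $T_{j-1}=o(T_j^\gamma)$ and, for some $c_3>0$,
$$P(\varepsilon_1>T_j^\gamma)\ge c_3T_j^{-\gamma p}.$$
For $T=T_j$ and $T<t\le2T$, put
$$\varphi_t=\frac14+\frac{t-T}{8T},\qquad h=\alpha T^{(\gamma-1)/(d+1)} .$$

At each ordinary time draw $x_t'$ uniformly from $H$. If $t$ lies in one of the periods $(T_j,2T_j]$ and $\varphi_t\le\|x_t'\|\le\varphi_t+h$, call $t$ a *hit* and put $x_t=x_t'$. Otherwise put $x_t=x_t'/2$, so that $\|x_t\|\le1/4$. The $x_t$ are independent, with densities bounded by $1+(1+2^d)/|H|$.

Let $\tau$ be the first hit in $(T,2T]$ whose error exceeds $T^\gamma$. Each time in this period is a hit with probability at least a constant multiple of $h$, and $Th=\alpha T^{\gamma p}$. So $\tau$ exists with probability at least $1-e^{-c_4\alpha}$, for some $c_4>0$.

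Take $U=\{x\ge x_\tau\}$. Every ordinary observation in $U$ is a hit. If $s\in(T,\tau)$ is such a hit, then $\varphi_s+h\ge\varphi_\tau$, so $\tau-s\le8Th$. In addition, $x_s$ lies in the set $\{x\ge x_\tau:\|x\|\le\|x_\tau\|+h\}$, whose volume relative to $H$ is at most $(2h)^d$.

Let $\Gamma$ be the sum of $|\varepsilon_s|+1$ over all $s<\tau$ that are exploratory or are hits in $U$. Given $\tau$ and $x_\tau$, the earlier observations are independent. For large $j$, each of them is conditioned on an event of probability at least $1/2$. Consequently
$$E(\Gamma\mid\tau,x_\tau)\le2(E|\varepsilon_1|+1)\Big\{\frac{\alpha(2T)^\gamma}{\gamma}+2T_{j-1}+8Th(2h)^d\Big\}.$$

Since $Th^{d+1}=\alpha^{d+1}T^\gamma$, this is at most $T^\gamma/4$ if $\alpha$ is small and $j$ is large. Then $\Gamma\le T^\gamma/2$ with conditional probability at least $1/2$. In that case $\varepsilon_\tau-1>\Gamma$, and (4.1) holds with $n=\tau$ and $c=1$. This happens for infinitely many $j$ with probability at least $(1-e^{-c_4\alpha})/2$. □

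REMARK 3. The time blocks in (B.4) are essential. If (B.4) is required only for $I=\{1,\dots,T\}$, no moment of order $p<1/\gamma$ suffices.

To see this, take symmetric Pareto errors of index $1/\gamma$, and modify case (ii) as follows. During $(T_j,2T_j]$, let the ordinary points follow, in increasing lexicographic order, a regular lattice in $[\frac1{4d},\frac1{2d}]^d$ with between $T_j$ and $2^dT_j$ points. Let the other ordinary points be uniform on $[0,\frac1{4d})^d$. Each period puts $O(T_j|Q|+1)$ lattice points into a cube $Q$, so the weakened condition holds.

With probability bounded away from zero, some lattice observation of the period has an error exceeding $T_j^\gamma$. No earlier lattice point of that period lies above it, and the preceding estimate of $\Gamma$ applies without its last term.

Finally, we explain the need for condition (b) of Corollary 2. The construction is the bisection argument familiar from online learning of thresholds (cf. [13]).

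*Counterexample.* Let $\mathscr X=[0,1]$ and $\theta_0=0$, and let the errors be independent symmetric signs. Let $\Delta$ be the set of dyadic rationals in $(0,1)$. At odd times, draw $x_t$ independently from a law on $\Delta$ that charges every point. At even times, let $x_t$ be the midpoint of a current interval, initially $[0,\frac12]$. Then retain the left half of this interval if $\varepsilon_t=1$, and the right half otherwise.

Every point of $\Delta$ has positive limiting frequency, and $F_T^c=0$. Hence all assumptions of Theorem 1 of [4] hold.

However, at each time $T$ some upper set $U$ contains exactly those even-time observations whose error is $+1$. There are $T/4+o(T)$ of them, and they lie in $[0,\frac12]$. By the Glivenko–Cantelli theorem, the odd-time errors sum to $o(T)$ uniformly over intervals. If $\hat\theta_T(\frac12)\le\frac18$, the second sum in Lemma 1, with $c=\frac18$, would be at least $T/4-T/8-o(T)>0$. Thus $\hat\theta_T(\frac12)>\frac18$ for all large $T$, almost surely. Half of the empirical mass escapes through $\Delta$, so that display (3.5) of [4] fails.

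Tightness cannot be omitted either. On $\mathbb R$, use independent standard normal regressors at odd times. At the even times in $(2^j,2^{j+1}]$, run a fresh bisection in $[-j-1,-j]$. The same argument gives $\hat\theta_T(0)>\frac1{16}$ for all large dyadic $T$, almost surely.
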